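# IDENTIFYING A LATENT CAUSAL MODEL AND ITS NOISY MEASUREMENT CHANNELS FROM ONE INDICATOR PER VARIABLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recorded variables are seldom exact functions of the quantities they measure. We consider a linear Gaussian latent DAG with environment-dependent noise variances, in which each coordinate is observed once through an unknown invariant Markov kernel. Continuous channels need not be additive, monotone, smooth, or unbiased. They must only attenuate Gaussian-weighted polynomials subexponentially in the degree. We show that each latent correlation is determined, up to sign, by how fast the observed bivariate law can be approximated by low-rank measures. A second approximation exponent gives the relative latent scales across environments. We then prove that three continuous coordinates with a connected correlation graph identify their own channels from a single environment. They also identify the thresholds and misclassification matrix of any ordinal coordinate correlated with them. Distinct variance profiles then identify the full DAG, the canonical coefficients up to axis reflections, and the laws of the untargeted measurements under intervention. Counterexamples show that two variables do not identify their channels, and that admitting Gaussian measurement error can reverse an edge.

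## 1 Introduction

Latent Gaussian models usually treat a measurement as a deterministic monotone function of a latent coordinate (Liu et al., 2009; Fan et al., 2017). Anonymous (2027) shows that when these functions are shared across environments, they place the latent covariance matrices on a common scale. Changes in structural-noise variances then identify a canonical causal model.

That argument uses two properties of measurement: invariance and determinism. Determinism makes observed ranks equal to latent ranks, and every continuous-coordinate formula in the argument depends on this. Under response error, a weak observed association may reflect a weak edge or a poor measurement. We ask whether invariance still identifies the causal model when each measurement is random, its conditional law is unknown, and there are no replicates.

It does, for a large nonparametric class of channels. A bivariate Gaussian density has an expansion in product functions with geometrically decaying weights, and the ratio encodes the correlation. A channel can distort every term. It cannot change the geometric rate unless it loses resolution exponentially fast. With a third variable, the multiplication rule for exponential functions becomes an observable constraint, and this determines the channels themselves.

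**Contributions.** **(1)** Two explicit functionals of observed bivariate laws give the absolute latent correlations and the cross-environment scales. **(2)** Three connected continuous coordinates identify their channels, and those of correlated ordinal coordinates, with no genericity assumption. **(3)** The variance-profile condition used for noiseless data identifies the canonical model from noisy data, with as few as two environments. **(4)** We give the sharp set of physical post-intervention laws for stochastically monotone channels.

## 2 Related Work

**Deterministic measurements.** The closest work is Anonymous (2027), whose latent model, canonical target, and profile condition we adopt. Its continuous measurements are the noiseless monotone members of our class. Lancaster (1957) describes the canonical correlations $\rho^n$ of a Gaussian pair. These survive bijective transformations but are changed by noise. Our correlation formula uses a total-variation approximation rate that survives both. It is an infinite-rank counterpart of reading the number of mixture components from an operator rank (Kwon & Mbakop, 2021).

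**Causal discovery with measurement error.** Existing results use additive errors (Zhang et al., 2017) or an error model that permits recovery of latent moments (Saeed et al., 2020). Others use several linear indicators per latent variable (Zhang et al., 2026). BACKSHIFT cancels invariant additive covariance by differencing environments (Rothenhäusler et al., 2015). These approaches do not cover one indicator with an unknown conditional law.

**Unknown error distributions.** Nonparametric latent-variable arguments typically use three conditionally independent measurements of the same latent variable (Hu & Schennach, 2008; Allman et al., 2009). Our three measurements concern different latent variables, which may form a collider. We do not use those theorems, and we assume a quantitative form of injectivity. Gassiat et al. (2022) identify unknown additive noise from dependence between coordinates, under a tail condition that excludes Gaussian signals. Butucea & Matias (2005) identify the scale of a smooth convolution factor when the other factor has slower Fourier decay. Our channel condition carries that separation of rates beyond convolutions.

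## 3 Problem Setup and Canonical Target

**Environments and latent SCM.** In each observed environment $e\in\{0,\dots,m\}$,
$$Y=BY+\eta,\qquad \eta\sim\mathcal N(0,D_e),\qquad D_e=\operatorname{diag}(d_{e1},\dots,d_{ep})\succ0,$$
where $B$ is acyclic and invariant. Let $\Sigma_e$ be the covariance of $Y$, with standard deviations $s_{ej}$ and correlations $\rho_{e,jk}$. The *correlation graph* of environment $e$ joins $j$ and $k$ when $\rho_{e,jk}\ne0$.

**Invariant noisy measurements.** Given $Y$, the observations are independent, with $X_j\sim Q_j(Y_j,\cdot)$. The *channel* $Q_j$ is a Markov kernel into a standard Borel space and does not depend on $e$. For $v\in L^1(\mathbb R)$ and bounded $u$, write
$$Qv=\int Q(y,\cdot)v(y)\,dy,\qquad Q^*u(y)=\int u(x)\,Q(y,dx).$$
The total variation norm satisfies $\|Qv\|\le\|v\|_1$. There are two types of coordinate.

An *ordinal* channel assigns $y$ to one of finitely many cells $(\gamma_{l-1},\gamma_l]$, at least two in number. It then reports a draw from row $l$ of an unknown stochastic matrix $M$ with linearly independent rows. At least one finite threshold is nonzero.

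A *continuous* coordinate has a resolving channel, defined as follows.

**Definition (resolving channel).** For $w>0$, let
$$\operatorname{res}_n(Q;w)=\inf\left\{\frac{\|Qv\|}{\|v\|_1}:\ v(y)=P(y)e^{-y^2/(2w^2)},\ P\neq0\text{ a real polynomial},\ \deg P\le n\right\}.$$
The channel is *resolving* if $\operatorname{res}_n(Q;w)^{1/n}\to1$ for every $w>0$.

This property is unaffected by rescaling or reflecting the latent axis.

**Proposition 1 (Examples).** *The following channels are resolving.*

*(a) $X=Y+\varepsilon$, where $\varepsilon$ is independent of $Y$ and its characteristic function $\hat\nu$ satisfies, for every $\delta>0$,*
$$\operatorname{Leb}\{|\xi|\le R:\ |\hat\nu(\xi)|<e^{-\delta R^2}\}=o(R).$$
*This includes zero, uniform, Laplace, logistic, Student, and non-Gaussian stable errors.*

*(b) $X=g(Y)+\varepsilon$ with independent $\varepsilon$, where $|g(y)-g(y')|\ge c|y-y'|$, $\mathbb E|\varepsilon|<\infty$, and $|\hat\nu(\xi)|\ge c(1+|\xi|)^{-r}$ for some $c,r>0$.*

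*(c) A resolving channel followed by any finite sequence of these operations:*

- *an injective Borel map;*
- *replacement of $x$, with probability $\epsilon(x)\le\bar\epsilon<1/2$, by a draw from an arbitrary law depending on $x$;*
- *replacement of $x$ by a new missing-value symbol, with probability $\epsilon(x)\le\bar\epsilon<1$.*

The analyst need not know which of these forms, if any, applies.

**Reference scale and canonical target.** Put $S_0=\operatorname{diag}(s_{0j})$ and
$$Z=S_0^{-1}Y,\quad \Omega_e=S_0^{-1}\Sigma_eS_0^{-1},\quad B^\circ=S_0^{-1}BS_0,\quad Q_j^\circ(z,\cdot)=Q_j(s_{0j}z,\cdot).$$
A reflection $Z_j\mapsto-Z_j$ can be absorbed into the channel, so identification is at best up to reflections. These do not change the DAG.

**H2 (variance-profile separation).** The vectors $(d_{ej}/d_{0j})_{e=1}^m$, $j=1,\dots,p$, are pairwise distinct.

Identification is always among all models of this section with the same coordinate types. Competing models need not satisfy H2 or the linking condition introduced below.

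## 4 Population Identification

### 4.1 Noisy pairs identify correlations and relative scales

For a bivariate law $\Pi$, define its distance to rank $n$ by
$$\ell_n(\Pi)=\inf\Big\|\Pi-\sum_{i=1}^n\mu_i\otimes\nu_i\Big\|,$$
where the infimum is over finite signed measures. For environments $e,\bar e$ and coordinates $j\ne k$, define
$$\mathcal E(R)=\inf_{\|u\|_\infty\le R}\big\|P_{\bar e}(X_j\in\cdot)-\mathbb E_e[u(X_k);X_j\in\cdot]\big\|.$$
This measures how well bounded signed weights on $X_k$ can make one environment reproduce the law of $X_j$ in another.

**Proposition 2 (Channel-free bridges).** *Let $j,k$ be continuous, $\rho=\rho_{e,jk}$, and $\Pi$ the law of $(X_j,X_k)$ in environment $e$.*

*(a) The limit $L=\lim_n\ell_n(\Pi)^{1/n}$ exists, and*
$$|\rho|=\frac{2L}{1+L^2}.\tag{1}$$

*(b) If $\rho\ne0$, the limit $\chi=\lim_{R\to\infty}-\log\mathcal E(R)/\log R$ exists in $(0,\infty]$. Put $t=L^{2\chi/(1+\chi)}$, read as $L^2$ when $\chi=\infty$. With $\alpha=s_{\bar ej}/s_{ej}$,*
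$$V_{\bar e|e}:=\sqrt{1-\rho^2}\,\frac{1+t}{1-t}=\max\Big\{\alpha^2,\ \frac{1-\rho^2}{\alpha^2},\ 1\Big\}.\tag{2}$$

Suppose $j$ has a correlated continuous partner in each of the two environments. Applying (2) in both directions gives
$$\alpha^2=\begin{cases}V_{\bar e|e},&V_{\bar e|e}\ge V_{e|\bar e},\\ 1/V_{e|\bar e},&\text{otherwise.}\end{cases}\tag{3}$$
Thus the scales can be aligned without first learning the channels.

### 4.2 Main identification theorem: three variables determine their channels

A continuous coordinate is *linked* if it belongs to a set of three continuous coordinates that is connected in the reference correlation graph. An ordinal coordinate is *linked* if it is adjacent in that graph to a linked continuous coordinate.

**Theorem 3 (Channel identification).** *The observed law in the reference environment identifies the canonical channel of every linked coordinate up to reflection. That is, any model with the same reference law satisfies*
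$$Q_j^{\circ\prime}(z,\cdot)=Q_j^\circ(\sigma_jz,\cdot)\quad\text{for almost every }z,\qquad\text{for some }\sigma_j\in\{-1,1\}.$$

This theorem uses no causal structure and holds for every positive definite latent covariance. No coordinate has to be noiseless or calibrated.

**Theorem 4 (Canonical model identification).** *Assume H2. Suppose that all coordinates are continuous, or that all coordinates are linked. Then the observed laws identify the full DAG, and they identify $B^\circ$ up to conjugation by a diagonal sign matrix. If all coordinates are linked, they identify $B^\circ$, all $\Omega_e$, and all $Q_j^\circ$ jointly, up to one reflection per coordinate.*

Faithfulness is not assumed, and H2 can hold with $m=1$. In the all-continuous case, there is no condition on the graph.

### 4.3 Canonical interventions and physical measured responses

Assume that interventions leave the channels unchanged. When all coordinates are linked, Theorem 4 identifies the latent law under $do(Z_{\mathcal S}=z_{\mathcal S})$ in each observed environment, up to the orientation of the axes. The untargeted latent vector has a density. Hence the joint law $\Lambda$ of its noisy measurements is identified too.

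A targeted coordinate sits at a single point, where an almost-everywhere statement gives no information. Monotonicity gives an exact answer and also fixes the orientation.

**Theorem 5 (Sharp physical response set).** *Assume H2 and that all coordinates are linked. Restrict the true and competing channels to be real-valued and stochastically nondecreasing. Then no reflection remains. The identified set for the law of $X$ under $do(Z_{\mathcal S}=z_{\mathcal S})$ consists exactly of the laws $(\bigotimes_{j\in\mathcal S}\mu_j)\otimes\Lambda$ such that $\mu_j=Q_j^\circ(z_j,\cdot)$ for ordinal targets and*
$$Q_j^\circ(z_j-,\cdot)\le_{\rm st}\mu_j\le_{\rm st}Q_j^\circ(z_j+,\cdot)$$
*for continuous targets.*

The response interval of Anonymous (2027) thus becomes an interval in stochastic order.

## 5 Boundaries of Identification

**Two variables do not identify their channels.** Take $Z_1\to Z_2$. Let $S$ be an independent sign that equals $-1$ with probability $\epsilon\in(0,1/2)$. By central symmetry, $(SZ_1,Z_2)$ and $(Z_1,SZ_2)$ have the same law in every environment. All the channels are resolving by Proposition 1(c). Under $do(Z_1=z)$ with $z\neq0$, the second measurement is Gaussian in one model and a two-component mixture in the other. So "three" cannot be reduced in Theorem 3, although the edge is identified under H2.

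**Gaussian error can reverse an edge.** The following two models satisfy H2.

| Edge | Coefficient | $(d_{01},d_{02})$ | $(d_{11},d_{12})$ | Gaussian error variances |
|---|---|---|---|---|
| $1\to2$ | $1$ | $(1,2)$ | $(2,3)$ | $(0,0)$ |
| $2\to1$ | $1/2$ | $(1/4,2)$ | $(3/4,4)$ | $(1/4,1)$ |

Both give centered Gaussian observations with covariances $\left(\begin{smallmatrix}1&1\\1&3\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}2&2\\2&5\end{smallmatrix}\right)$. The Fourier decay allowed in Proposition 1(a) therefore cannot be extended to the Gaussian rate. This is the classical obstruction of Reiersøl (1950). The variance-difference condition of BACKSHIFT, which needs at least three environments, removes it.

**Corollary 6 (An additional Gaussian error).** *Suppose every $X_j$ is obtained by applying a resolving channel to $Y_j+\xi_j$. Here the $\xi_j\sim\mathcal N(0,\psi_j)$ are independent errors with unknown invariant $\psi_j\ge0$. If the vectors $(d_{ej}-d_{0j})_{e=1}^m$ are pairwise linearly independent, then the DAG is identified within this larger class.*

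## 6 Discussion and Conclusion

Deterministic measurement is not needed to align latent scales or recover the DAG. Subexponential loss of resolution suffices. With three connected continuous variables, the measurement process is itself identified, including whether it is noisy.

These are population results. The bridges depend on fine features of the observed law, and we claim no finite-sample rate. The proofs require exact latent Gaussianity and conditional independence of errors across coordinates. The resolving condition is sufficient, and we do not claim it is necessary. Systems with only noisy ordinal measurements are not covered.

## A Additional Notation and Hermite Estimates

A sequence is *subexponential* if it is $O(e^{\delta n})$ for every $\delta>0$. We write $\omega_n\ge1$ for a nondecreasing subexponential sequence that may change from line to line. Products, partial sums, and the substitution $n\mapsto2n$ preserve this class. For $0<q<1$, so does passing to $\sum_{l\ge n}\omega_lq^{l-n}$.

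Let $\phi_\Gamma$ be the centered Gaussian density with covariance $\Gamma$, and let $\phi=\phi_1$. Let $h_n$ be the Hermite functions, orthonormal for the Lebesgue pairing $\langle\cdot,\cdot\rangle$. Mehler's formula states that, for $|\lambda|<1$,
$$\sum_n\lambda^nh_n(x)h_n(y)=\frac1{\sqrt{\pi(1-\lambda^2)}}\exp\left\{-\frac{(1+\lambda^2)(x^2+y^2)-4\lambda xy}{2(1-\lambda^2)}\right\}.$$
Taking $x=y$ gives, for every $q\in(0,1)$,
$$|h_n(x)|\le C_q\,q^{-n/2}\exp\Big\{-\frac{1-q}{2(1+q)}x^2\Big\}.\tag{4}$$
Hence $\|h_n\|_\infty$, $\|h_n\|_1$, and $\int e^{s|x|}|h_n|$ for fixed $s$ are subexponential.

The basis *at scale $w$* is $w^{-1/2}h_n(\cdot/w)$, which we also denote by $h_n$. By rescaling, the next two lemmas hold with any scale on each coordinate.

**Lemma A.1 (Gaussian coefficients).** *Let $\Gamma_0\succ0$ be a real $d\times d$ matrix. There are $q<1$ and $C$ such that, for all complex symmetric $\Gamma$ near $\Gamma_0$ and all $z\in\mathbb C^d$,*
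$$|\langle\phi_\Gamma(\cdot-z),h_{n_1}\otimes\dots\otimes h_{n_d}\rangle|\le Cq^{n_1+\dots+n_d}e^{C|z|^2}.$$

*Proof.* Call these coefficients $c_{\mathbf n}$. They are holomorphic in $(\Gamma,z)$. We use the generating function (Bargmann, 1961)
$$\sum_nh_n(x)\frac{t^n}{\sqrt{n!}}=\pi^{-1/4}e^{-x^2/2+\sqrt2xt-t^2/2}.$$
Gaussian integration gives
$$\sum_{\mathbf n}\frac{c_{\mathbf n}t^{\mathbf n}}{\sqrt{\mathbf n!}}=\frac{\pi^{-d/4}}{\sqrt{\det(I+\Gamma)}}\exp\Big\{\tfrac12t^\top t-\tfrac12(z-\sqrt2t)^\top(I+\Gamma)^{-1}(z-\sqrt2t)\Big\}.\tag{5}$$
The part quadratic in $t$ is $\frac12t^\top(\Gamma-I)(\Gamma+I)^{-1}t$. Its matrix has norm uniformly below one near $\Gamma_0$. So (5) is bounded by $C\exp(q_1^2|t|^2/2+C|z|^2)$ for some $q_1\in(0,1)$. Cauchy's estimate at radii $\sqrt{n_i}/q_1$ yields
$$|c_{\mathbf n}|\le Ce^{C|z|^2}\prod_iq_1^{n_i}\big(n_i!\,e^{n_i}n_i^{-n_i}\big)^{1/2}.$$
By Stirling's formula, any $q\in(q_1,1)$ works. ∎

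**Lemma A.2 (Use of resolution).** *Let $Q$ be resolving.*

*(i) For any real $x_0,\dots,x_N$, there is $u$ with $\langle Q^*u,h_n\rangle=x_n$ for $n\le N$ and $\|u\|_\infty\le\omega_N\max_n|x_n|$.*

*(ii) If $v=\sum c_lh_l$ has geometrically decaying coefficients, then for $n\le N$,*
$$|c_n|\le\omega_N\Big(\|Qv\|+\sum_{l>N}|c_l|\,\|h_l\|_1\Big).\tag{6}$$
*In particular, $Q$ is injective on such functions.*

*Proof.* For $v_N=\sum_{l\le N}c_lh_l$, the resolving property gives
$$\sum_{l\le N}|c_l|\le\sum_{l\le N}\|h_l\|_\infty\|v_N\|_1\le\omega_N\|Qv_N\|.$$
The triangle inequality proves (6), and letting $N\to\infty$ proves injectivity.

For (i), consider the functional $Qv_N\mapsto\sum c_lx_l$. It has norm at most $\omega_N\max|x_l|$ on a subspace of $L^1(\mu)$, where $\mu=\sum_{l\le N}|Qh_l|$. A Hahn–Banach extension is represented by the required $u\in L^\infty(\mu)$. ∎

Finally, consider a standardized Gaussian pair with correlation $\rho$. Put
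$$\lambda=\frac{\rho}{1+\sqrt{1-\rho^2}},\qquad w=(1-\rho^2)^{1/4},\qquad\text{so that }\rho=\frac{2\lambda}{1+\lambda^2}.$$
By Mehler's formula, its density is $C_\rho\sum\lambda^nh_n\otimes h_n$ at scale $w$, with $C_\rho>0$. The series converges in $L^1$. Therefore
$$\mathbb E[u(X_k);X_j\in\cdot]=Q_j\Big(C_\rho\sum_n\lambda^n\langle Q_k^*u,h_n\rangle h_n\Big).\tag{7}$$

## B Pairwise Identification Proofs

We prove Proposition 2. Standardize the pair in environment $e$ and use the basis of (7).

### B.1 Correlations

If $\rho=0$, then $\ell_n=0$ for $n\geq1$. Otherwise, truncating
$$\Pi=C_\rho\sum_l\lambda^l\,Q_jh_l\otimes Q_kh_l$$
gives $\ell_n\le\omega_n|\lambda|^n$.

For the lower bound, Lemma A.2(i) provides functions $u_i,\tilde u_i$ for $0\le i\le n$, bounded by $\omega_n$, with
$$\langle Q_j^*u_i,h_l\rangle=\langle Q_k^*\tilde u_i,h_l\rangle=\mathbf 1\{i=l\}\qquad(l\le2n).$$
The matrix $(\int u_i\otimes\tilde u_{i'}\,d\Pi)_{i,i'}$ is within $\omega_n|\lambda|^{2n}$ of $C_\rho\operatorname{diag}(1,\lambda,\dots,\lambda^n)$ in operator norm. Replacing $\Pi$ by a sum of $n$ product measures makes this $(n+1)\times(n+1)$ matrix singular. Comparing smallest singular values gives
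$$C_\rho|\lambda|^n\le\omega_n\big(\ell_n+|\lambda|^{2n}\big).$$
Thus $L=|\lambda|$, which proves (1).

### B.2 Relative scales

In environment $\bar e$, coordinate $j$ has density $\phi_{\alpha^2}=\sum c_nh_n$. Put $v=\alpha^2/w^2$ and $\zeta=(|v-1|/(v+1))^{1/2}$. By (5), the odd coefficients vanish and
$$|c_{2n}|=C\zeta^{2n}\frac{\sqrt{(2n)!}}{2^nn!}\asymp\zeta^{2n}n^{-1/4}.$$
By (7), the measure inside the norm defining $\mathcal E(R)$ is $Q_j(\sum r_lh_l)$, where
$$r_l=c_l-C_\rho\lambda^l\langle Q_k^*u,h_l\rangle.$$

*Upper bound on $\mathcal E$.* Fix $\zeta_+\in(\max\{\zeta,L\},1)$. Lemma A.2(i) gives $u$ with $r_0=\dots=r_n=0$ and $\|u\|_\infty\le\omega_n(\zeta_+/L)^n$. The remaining terms have total $L^1$ norm at most $\omega_n\zeta_+^n$. Since $\mathcal E$ is nonincreasing,
$$\liminf_{R\to\infty}\frac{-\log\mathcal E(R)}{\log R}\ge\frac{\log(1/\zeta_+)}{\log(\zeta_+/L)}.$$
If $\zeta\le L$, letting $\zeta_+\downarrow L$ gives $\chi=\infty$.

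*Lower bound on $\mathcal E$.* Suppose $\zeta>L$ and fix $\zeta_-\in(L,\zeta)$. Let $n$ be large and even, and let $\|u\|_\infty\le(\zeta_-/L)^n$. Uniformly in $u$, we have $|r_n|\ge|c_n|/2$, and $|r_l|\le\omega_l\zeta^l$ for $l\ge n$. Inequality (6) with $N=2n$ gives
$$\mathcal E\big((\zeta_-/L)^n\big)\ge\zeta^n/\omega_n.$$
So the limit superior is at most $\log(1/\zeta)/\log(\zeta_-/L)$. Letting $\zeta_\pm\to\zeta$ gives $\chi=\log(1/\zeta)/\log(\zeta/L)$.

In both cases $t=\max\{\zeta,L\}^2$. Since $L^2=(1-w^2)/(1+w^2)$,
$$\frac{1+t}{1-t}=\max\{v,\ 1/v,\ w^{-2}\}.$$
Multiplying by $w^2$ proves (2). If $\alpha\ge1$, then $V_{\bar e|e}=\alpha^2\ge V_{e|\bar e}$. If $\alpha<1$, then $V_{e|\bar e}=\alpha^{-2}>V_{\bar e|e}$. This proves (3). ∎

## C Channel Identification Proofs

We prove Theorem 3. Take two models with the same reference law. Standardize both, drop the superscript $\circ$, and mark the second model by primes.

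Consider a connected continuous triple. Label it so that $a=\rho_{12}$, $b=\rho_{13}$, and $c=\rho_{23}$ satisfy $|c|\le\min(|a|,|b|)$. Connectedness gives $ab\ne0$. By (1), after reflecting coordinates 2 and 3 of the second model as needed,
$$a'=a,\qquad b'=b,\qquad |c'|=|c|.$$

### C.1 Transferring test functions between models

On coordinates 2 and 3, use the Hermite scales of the pairs $(1,2)$ and $(1,3)$, respectively. A *generalized function* is a formal real Hermite series with subexponential coefficients. Convergence means coefficientwise convergence under a common subexponential bound. By (4), every function bounded by $Ce^{C|y|}$ defines a generalized function.

Pair generalized functions with Gaussian densities by summing products of coefficients. By Lemma A.1, the sums converge absolutely and respect this notion of convergence. By (4), they agree with the ordinary integrals for functions bounded by $Ce^{C|y|}$.

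Let $\beta=(a,b)^\top$, and let $\Gamma$ be the covariance of $(Z_2,Z_3)$. Define
$$\tau(f,g)(y)=\phi(y)\,\big\langle f\otimes g,\ \phi_{\Gamma-\beta\beta^\top}(\cdot-y\beta)\big\rangle,$$
and define $\tau'$ using $\Gamma'$. This is the trivariate density with its last two coordinates integrated against $f$ and $g$. By Lemma A.1 with $d=3$, the function $\tau(f,g)$ has geometrically decaying coefficients. It converges in $L^1$ when $f$ and $g$ converge.

Say that $f'$ *matches* $f$ on coordinate 2 if there are bounded $u_N$ with $Q_2^*u_N\to f$ and $Q_2'^*u_N\to f'$. Define matching on coordinate 3 in the same way. The constant $1$ matches itself. For bounded $u,\tilde u$, the observed measure $\mathbb E[u(X_2)\tilde u(X_3);X_1\in\cdot]$ is the same in both models. Passing to limits gives, for matched pairs,
$$Q_1\tau(f,g)=Q_1'\tau'(f',g').\tag{8}$$

**Lemma C.1.** *Every generalized function has a match.*

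*Proof.* It suffices to treat coordinate 2. By Lemma A.2(i), choose $u_N$ with $\|u_N\|_\infty\le\omega_N$ such that $Q_2^*u_N$ has the coefficients of $f$ through index $N$. Its coefficient at any $n>N$ is at most $\omega_N\|h_n\|_1\le\omega_n\|h_n\|_1$. Hence $Q_2^*u_N\to f$.

Let $\delta_N=u_{N+1}-u_N$. In the first model, the terms $n\le N$ of (7) vanish for $\delta_N$, so
$$\big\|\mathbb E[\delta_N(X_2);X_1\in\cdot]\big\|\le\omega_N|\lambda|^N.$$
Expand the same measure by (7) in the second model, which has the same $\lambda$ and $w$. Applying (6) to $Q_1'$ gives
$$|\langle Q_2'^*\delta_N,h_n\rangle|\le\omega_N|\lambda|^{N-n}\qquad(n\le N).$$
Thus $\langle Q_2'^*u_N,h_n\rangle$ converges as $N\to\infty$. For every $N$, it is bounded by
$$\omega_n\|h_n\|_1+\sum_{l\ge n}\omega_l|\lambda|^{l-n},$$
which is subexponential in $n$. ∎

### C.2 Exponentials are matched to exponentials

Put $\kappa=c/(ab)$ and $\kappa'=c'/(ab)$. For real $s,t$, let
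$$f_s(y)=e^{sy/a+(\kappa-a^{-2})s^2/2},\qquad g_t(y)=e^{ty/b+(\kappa-b^{-2})t^2/2}.$$
Exponential tilting of the Gaussian law gives
$$\tau(f_s,g_t)=e^{\kappa(s+t)^2/2}\,\phi(\cdot-s-t).\tag{9}$$
Choose matches $f_s',g_t'$, with $f_0'=g_0'=1$. By (8), (9), and the injectivity in Lemma A.2, the function $\tau'(f_s',g_t')$ depends only on $s+t$.

Let $J$ be the open interval of real $v$ for which $\Gamma'-v\beta\beta^\top\succ0$. It contains $1$. It also contains $\kappa'$, because
$$\Gamma'-\kappa'\beta\beta^\top=\operatorname{diag}(1-ac'/b,\ 1-bc'/a)\tag{10}$$
and $|c'|\le\min(|a|,|b|)$, with $|a|,|b|<1$. For $(v,z)\in J\times\mathbb C$, set
$$W_{s,t}(v,z)=\big\langle f_s'\otimes g_t',\ \phi_{\Gamma'-v\beta\beta^\top}(\cdot-z\beta)\big\rangle.$$
By Lemma A.1, the defining series converges uniformly in a complex neighborhood of each point. So $W_{s,t}$ is analytic, and termwise differentiation gives
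$$\partial_vW=-\tfrac12\partial_z^2W.\tag{11}$$

An analytic solution of (11) on $J\times\mathbb C$ is determined by its values at one $v$ and all real $z$. Indeed, the equation then determines every $v$-derivative there. For real $y$ we have $W_{s,t}(1,y)=\tau'(f_s',g_t')(y)/\phi(y)$. It follows that $W_{s,t}=W_{s+t,0}$ throughout $J\times\mathbb C$.

At $v=\kappa'$, the covariance (10) is diagonal. Hence $W_{s,t}(\kappa',z)=F_s(z)G_t(z)$ for entire functions $F_s,G_t$ that are real on $\mathbb R$, with $F_0=G_0=1$. We obtain $F_sG_t=F_{s+t}$. Setting $s=0$ gives $G_t=F_t$, so
$$F_sF_t=F_{s+t}.$$
In particular, $F_s$ has no zeros and is positive on $\mathbb R$. Lemma A.1 gives $|F_s(z)|\le C_se^{C|z|^2}$, where $C$ does not depend on $s$.

As in Cramér (1936), Hadamard's factorization theorem now makes $F_s$ the exponential of a real polynomial of degree at most two. Its coefficients are additive in $s$. Growth along the real and imaginary axes bounds the absolute value of the quadratic coefficient by $C$. A bounded additive function vanishes. Therefore
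$$F_s(z)=F_s(0)e^{\theta(s)z},\qquad\theta:\mathbb R\to\mathbb R\text{ additive}.$$

Uniqueness for (11) gives $W_{s,0}(v,z)=F_s(z)e^{-\theta(s)^2(v-\kappa')/2}$. Thus $\tau'(f_s',1)$ is a multiple of $\phi(\cdot-\theta(s))$. Channels preserve total mass, so (8) and (9) yield
$$Q_1\phi(\cdot-s)=Q_1'\phi(\cdot-\theta(s))\qquad(s\in\mathbb R).\tag{12}$$

### C.3 Continuous channels

By injectivity, the graph of $\theta$ equals the closed set
$$\{(s,r):Q_1\phi(\cdot-s)=Q_1'\phi(\cdot-r)\}.$$
Additivity gives $\theta(s)=\sigma s$ for rational $s$, where $\sigma=\theta(1)$. Closedness extends this to all real $s$.

Differentiating (12) $n$ times at zero gives $Q_1\phi^{(n)}=\sigma^nQ_1'\phi^{(n)}$. Since $\phi^{(n)}$ is a polynomial of degree $n$ times $\phi$,
$$\operatorname{res}_n(Q_1;1)\le|\sigma|^n\le1/\operatorname{res}_n(Q_1';1).$$
Hence $|\sigma|=1$. Gaussian convolution is injective on $L^\infty$. Testing (12) on a countable generating algebra therefore gives $Q_1'(z,\cdot)=Q_1(\sigma z,\cdot)$ almost everywhere.

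Next suppose that a continuous coordinate $j$ satisfies $Q_j=Q_j'$ after reflection. For any other coordinate $k$, equation (7), Lemma A.1, and injectivity show that the function
$$y\mapsto\mathbb E[u(X_k)\mid Z_j=y]=\big(Q_k^*u*\phi_{1-\rho^2}\big)(\rho y),\qquad\rho=\rho_{jk},\tag{13}$$
is the same in both models.

If $k$ is continuous and $\rho\ne0$, then (1) lets us reflect $k$ so that $\rho'=\rho$. Injectivity of Gaussian convolution gives $Q_k=Q_k'$. Taking $j=1$ identifies the other two channels of the triple.

### C.4 Ordinal channels

Let $k$ be ordinal and correlated with a linked continuous coordinate $j$. By (13), the vector $\pi(y)=P(X_k=\cdot\mid Z_j=y)$ is the same in both models. Orient $Z_k$ so that $\rho>0$. With $M_l$ denoting row $l$ of $M$,
$$\frac{d\pi}{dy}(y)=\sum_l(M_{l+1}-M_l)\,\phi_{\rho^{-2}-1}(y-\gamma_l/\rho).$$
Every difference $M_{l+1}-M_l$ is nonzero. So the Fourier transform is $e^{-(\rho^{-2}-1)\xi^2/2}$ times a nonzero finite sum of complex exponentials with real frequencies. Such a sum is bounded and does not tend to zero.

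In particular, $\pi$ is nonconstant. Hence $\rho'\ne0$, and we may orient the second model so that $\rho'>0$. Comparing Fourier decay gives $\rho'=\rho$. The exponential sum then determines the thresholds and the row differences. Finally, $\pi(-\infty)=M_1$ determines $M$. This proves Theorem 3. ∎

## D Causal and Intervention Proofs

### D.1 Proof of Theorem 4

**All coordinates linked.** By Theorem 3, we may reflect the second model so that the canonical channels agree. Fix $e$ and let $\Delta=\phi_{\Omega_e}-\phi_{\Omega_e'}$. Then
$$\int\Delta\prod_jf_j=0\qquad\text{whenever }f_j=Q_j^{\circ*}u_j\text{ for all }j.$$

Integrate out all coordinates except one continuous coordinate $j$. The resulting function has geometrically decaying coefficients by Lemma A.1, and $Q_j^\circ$ annihilates it. It is therefore zero, so $f_j$ may be any bounded function. Repeat this for each continuous coordinate. For ordinal $j$, full row rank lets $f_j$ be any function that is constant on the threshold cells.

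The two models thus agree on the joint law of the continuous latent coordinates and the true ordinal cells. The rest follows the noiseless argument of Anonymous (2027). A nonzero threshold determines each ordinal variance. A bivariate Gaussian distribution function at finite arguments is strictly increasing in the correlation (Plackett, 1954). Hence $\Omega_e'=\Omega_e$.

With $A=(I-B^\circ)^{-1}$,
$$\Omega_e\Omega_0^{-1}=A\operatorname{diag}(d_{ej}/d_{0j})A^{-1}.$$
Under H2, the joint eigenspaces are the lines spanned by the columns of $A$. So the competing matrix $A'$ differs from $A$ by a permutation and scaling of columns. Because $A$ is triangular in a causal order, only the identity permutation leaves a nonzero diagonal (Shimizu et al., 2006). Both matrices have unit diagonal, so $A'=A$.

**All coordinates continuous.** In every environment, the correlation graph has the same components as the DAG skeleton. Distinct skeleton components are independent. Conversely, if the covariance is block diagonal, regression on causal predecessors has no coefficients across blocks. By (1), the components are identified.

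In a component with at least three vertices, every coordinate is linked, and the previous case applies. In a component with two vertices, (1) and (3) give the absolute correlations and the relative scales. In either model, the correlation has the sign of the single edge coefficient in every environment. The covariance family is therefore identified up to one reflection, and the eigenspace argument applies. An isolated vertex has a zero row and column in $B^\circ$. ∎

### D.2 Proof of Theorem 5

If a channel and its reflection both have stochastically nondecreasing versions, the channel is constant almost everywhere. Neither channel type allows this, so no reflection remains.

Theorem 4 identifies $B^\circ$ and the noise covariance $(I-B^\circ)\Omega_e(I-B^\circ)^\top$. These determine the nonsingular Gaussian law of the untargeted coordinates, and hence $\Lambda$. Conditional independence of the measurements gives the product form. Ordinal responses are fixed by the thresholds, the matrix $M$, and the endpoint convention.

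Two monotone channels that agree almost everywhere have the same one-sided limits. This proves that the stochastic bounds are necessary. Conversely, replace $Q_j^\circ(z_j,\cdot)$ by any law between those limits. The channel remains monotone, and its action on $L^1$ is unchanged. So it remains resolving and gives the same observed laws. These replacements can be made separately for each target. ∎

### D.3 Proof of Corollary 6

Treat $Y+\xi$ as the latent vector. Its covariance $\Sigma_e+\operatorname{diag}(\psi_j)$ has the same off-diagonal entries as $\Sigma_e$. The covariance argument of D.1 therefore identifies the components. On each nontrivial component, it identifies this family up to a common nonsingular diagonal congruence.

The differences from environment 0 are $A(D_e-D_0)A^\top$, where now $A=(I-B)^{-1}$. By pairwise linear independence, two generic linear combinations $N_1,N_2$ of these differences have $N_1$ invertible and $N_2N_1^{-1}$ with simple spectrum. The eigenvectors are the columns of $A$. The permutation argument of D.1 then identifies $B$ up to diagonal similarity, which preserves its support. ∎

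## E Resolving-Channel Proofs

We prove Proposition 1. Its hypotheses are preserved by rescaling, so take $w=1$. Let $v=\sum_{l\le n}c_lh_l$ with $\max_l|c_l|=1$. Then $\|v\|_1\le\omega_n$, and it suffices to show that $\|Qv\|\ge e^{-o(n)}$ uniformly in $v$.

**(a)** The Fourier transform is $\hat v=\sqrt{2\pi}\sum i^lc_lh_l=P(\xi)e^{-\xi^2/2}$, with $\deg P\le n$. Pairing with the $h_l$ gives $\|\hat v\|_\infty\ge1/\omega_n$. By (4) with $q=1/2$, the function $\hat v$ is exponentially small in $n$ for $|\xi|\ge2\sqrt n$. For large $n$, its modulus is therefore maximized at some $|\xi_0|\le2\sqrt n$.

Fix $\delta\in(0,1)$ and let $I=[\xi_0,\xi_0+\delta\sqrt n]$. The Gaussian factor varies on $I$ by a factor of at most $e^{3\delta n}$. By hypothesis, the set $G=\{\xi\in I:|\hat\nu(\xi)|\ge e^{-\delta n}\}$ has $|G|/|I|\to1$, uniformly in $\xi_0$.

The Remez inequality (Borwein & Erdélyi, 1995) states that a real polynomial of degree at most $n$ satisfies
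$$\sup_I|P|\le T_n\big(2|I|/|G|-1\big)\sup_G|P|,$$
where $T_n$ is the Chebyshev polynomial. Apply it to the real and imaginary parts of $P$, and note that $T_n(1+o(1))=e^{o(n)}$. This gives
$$\|Qv\|\ge\sup_G|\hat v\hat\nu|\ge e^{-4\delta n-o(n)}.$$
Since $\delta$ is arbitrary, the channel is resolving.

**(b)** The identity $\frac{d}{dx}h_l=\sqrt{l/2}\,h_{l-1}-\sqrt{(l+1)/2}\,h_{l+1}$ shows that $v$ and its derivative are bounded by $\omega_n$. Extend $v\circ g^{-1}$ to a function $f$ on $\mathbb R$ whose supremum and Lipschitz constant are at most $\omega_n$.

Let $k$ be a real Schwartz function with integral one and compactly supported Fourier transform. Put $k_H=Hk(H\cdot)$. For a subexponential choice of $H\ge1$,
$$\|f*k_H-f\|_\infty\le\frac1{2\|v\|_1}.$$
Define $K_H$ by $\hat K_H(\xi)=\hat k_H(\xi)/\hat\nu(-\xi)$. The derivative of $\hat\nu$ is bounded by $\mathbb E|\varepsilon|$. By Cauchy–Schwarz and Plancherel,
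$$\|K_H\|_1\le C\big(\|\hat K_H\|_2+\|\partial_\xi\hat K_H\|_2\big)\le CH^{C}.$$
Thus $u=f*K_H$ is bounded by $\omega_n$, and $Q^*u=(f*k_H)\circ g$. It follows that
$$\omega_n\|Qv\|\ge\langle Q^*u,v\rangle\ge\|v\|_2^2-\tfrac12\ge\tfrac12.$$

**(c)** Each operation is a kernel $T$ with $\|T\mu\|\ge c\|\mu\|$ for all finite signed measures $\mu$. An injective Borel map has $c=1$. For replacement, the retained part has norm at least $(1-\bar\epsilon)\|\mu\|$ and the replaced part has norm at most $\bar\epsilon\|\mu\|$, so $c=1-2\bar\epsilon$. For missingness, the two parts are mutually singular, so $c=1-\bar\epsilon$. Each operation therefore reduces $\operatorname{res}_n$ by at most a constant factor. ∎
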